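# Learning Towards the Largest Average Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample margin loss and the largest margin softmax loss were introduced as trainable substitutes for the minimal sample margin. What they reward, the latter at large scale, is the *average* sample margin. The two objectives have the same solutions when the number of classes $k$ is at most $d+1$, where $d$ is the feature dimension. In this work we ask whether, with more classes, it pays to give some of them up. We show that the objectives already differ at $k=d+2$ for every $d\ge3$, and first agree again at $k=2d$. For large $k$, the critical dimension is three. For $d=2$ and $k\ge6$, all but three classes collapse to one point, although the data are balanced. For $d=3$, we prove that Fejes Tóth's packing bound holds for the average margin, and that the worst class of every optimum keeps a vanishing fraction of the largest margin. For $d\ge4$, all but $o(k)$ classes keep at least the fraction $\frac{d-3}{d-1}$.

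## 1 Introduction

Losses on normalized features and prototypes are standard in recognition tasks with many classes (Wang et al., 2017; Deng et al., 2019). Zhou et al. (2022) proposed to design them by one principle, the maximization of the minimal sample margin. Since a minimum over a dataset is hard to train, they introduced two surrogates: the sample margin loss $R_{\rm sm}$ and the largest margin softmax loss (LM-Softmax). They proved that $R_{\rm sm}$ attains the largest margins on balanced data when $k\le d+1$. For LM-Softmax they gave an informal argument with no restriction on $k$. Their face verification experiments use about 85,000 classes.

Later work on $k>d+1$ concerns cross-entropy. Jiang et al. (2024) showed that its minimizers maximize the minimal margin in the limit of large scale. Alcala et al. (2026) characterized these maximizers for $d+2\le k\le2d$. Neither result applies to the two surrogates, because removing the target term from the softmax denominator changes the limit from a minimum to an average. Koromilas et al. (2026) analyze a related negatives-only loss, but for $k\le d$.

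An average can be raised by sacrificing some classes to make room for others. This raises a question that, to our knowledge, has not been studied: *when classes outnumber dimensions, does maximizing the average margin still learn towards the largest margins?* Our contributions are as follows.

- For $d+2\le k\le 2d$, the answer is yes if and only if $k=2d$.
- For $d=2$, we find all optima. From $k=6$ on, exactly three classes have positive margin.
- For $d=3$, we prove a bound on the average margin that is attained for $k=4,6,12$. The optimal sum of margins is $4\pi/\sqrt3-\Theta(1/k)$. Every optimum misses the largest minimal margin by a factor of order at least $\sqrt{\log k}$.
- For $d\ge4$, we prove two guarantees with constant $\frac{d-3}{d-1}$. One concerns the worst class, on average over $k$. The other concerns almost every class, for every large $k$.

## 2 Measures of Worst-Case and Average Separability

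As in Zhou et al. (2022), the prototypes $W=(w_1,\dots,w_k)$ and the features are free variables on the unit sphere $\mathbb S^{d-1}$, $d\ge2$. The dataset is class-balanced. A feature $z$ with label $y$ has sample margin $\gamma(z,y)=\min_{j\ne y}(w_y-w_j)^{\rm T}z$. The two losses are

$$R_{\rm sm}(z,y)=-\gamma(z,y),\qquad L(z,y;s)=\frac1s\log\sum_{j\ne y}\exp\big(s(w_j-w_y)^{\rm T}z\big).$$

**All proofs are given in Appendix A.**

### 2.1 Minimal Margin

The best margin available to class $j$ is the one-vs-rest distance of Jiang et al. (2024):

$$\gamma_j(W)=\max_{\|z\|=1}\gamma(z,j)=\operatorname{dist}\big(w_j,\operatorname{conv}\{w_l:l\ne j\}\big).\tag{2.1}$$

Let $\gamma_{\min}(W)=\min_j\gamma_j(W)$, and let $\gamma^*(k,d)=\max_W\gamma_{\min}(W)$ be the *largest margin*. The class margin is $m_c(W)=\min_{i\ne j}\angle(w_i,w_j)$, and its maximum is the Tammes angle $\theta^*(k,d)$. Taking $z=w_j$ in (2.1) gives

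$$\gamma_{\min}(W)\ge1-\cos m_c(W).\tag{2.2}$$

A greedy packing gives $\theta^*\ge c_dk^{-1/(d-1)}$, and hence $\gamma^*\ge c'_dk^{-2/(d-1)}$.

### 2.2 Total Margin

We define the *total margin* and its maximum by

$$\Gamma(W)=\sum_{j=1}^k\gamma_j(W),\qquad T(k,d)=\max_W\Gamma(W)\ \ge\ k\gamma^*(k,d).$$

After minimization over the features, the empirical risk of $R_{\rm sm}$ equals $-\Gamma(W)/k$. So $R_{\rm sm}$ learns exactly the $W$ with $\Gamma(W)=T(k,d)$, which we call *optimal*.

Since $0\le L-R_{\rm sm}\le s^{-1}\log k$, every global minimizer of the LM-Softmax risk satisfies

$$\Gamma(W)\ge T(k,d)-\frac{k\log k}{s}.\tag{2.3}$$

In particular, all limit points of these minimizers as $s\to\infty$ are optimal.

The best feature of a class need not equal its prototype. The following lemma lets us replace the two by their midpoint.

**Lemma 2.1.** *For any $W$, the maximum in (2.1) is attained at a feature $z_j$ with $\angle(w_j,z_j)=2a_j\le\pi/2$. The points $u_j=(w_j+z_j)/\|w_j+z_j\|$ satisfy*

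$$\gamma_i+\gamma_j\le\cos a_i\cos a_j\,\|u_i-u_j\|^2\qquad(i\ne j).$$

## 3 Learning Towards the Largest Average Margin

### 3.1 The Case of at Most $2d$ Classes

For $k\le d+1$, only the centered regular simplex is optimal, and $T/k=\gamma^*=k/(k-1)$ (Zhou et al., 2022, Theorem 3.4). For $d+2\le k\le2d$, it is known that $\theta^*=\pi/2$ (Rankin, 1955) and $\gamma^*=1$ (Jiang et al., 2024).

**Theorem 3.1.**

*(a) If $d+2\le k\le2d-1$, then $T(k,d)\ge1+\sqrt{1+(k-1)^2}>k$. Every optimal $W$ has $\gamma_{\min}<1$ and $m_c<\pi/2$.*

*(b) $T(2d,d)=2d$, and only the regular cross-polytope is optimal.*

Thus, for $d\geq3$, the guarantee of Zhou et al. fails as soon as one class is added. By (2.3) and compactness, LM-Softmax also misses both largest margins in case (a) for all large $s$, and the gap does not close as $s\to\infty$.

### 3.2 Low-Dimensional Case

**Dimension two.** Here the problem can be solved completely.

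**Theorem 3.2.** *Let $d=2$. For $k=4,5$, only the regular $k$-gon is optimal. For every $k\ge6$,*

$$T(k,2)=1+\sqrt5.$$

*In that case the optimum is unique up to rotation and relabeling: $k-3$ prototypes equal $(1,0)$, and the others are $(-1,0)$ and $(1,\pm2)/\sqrt5$.*

The merged classes have margin zero. This resembles minority collapse (Fang et al., 2021), but here no class is a minority.

**Dimension three.** Put $\omega_k=\frac{k\pi}{6(k-2)}$. Fejes Tóth (1943) proved that the minimal squared distance among $k\ge4$ points of $\mathbb S^2$ is at most $4-\csc^2\omega_k$. Equality holds exactly for the regular tetrahedron, octahedron and icosahedron. We show that the same bound governs the average margin.

**Theorem 3.3.** *For $k\ge4$ and any $w_1,\dots,w_k\in\mathbb S^2$,*

$$\frac1k\sum_{j=1}^k\operatorname{dist}\big(w_j,\operatorname{conv}\{w_l:l\ne j\}\big)\le2-\tfrac12\csc^2\omega_k.$$

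*Equality holds exactly for the regular tetrahedron, octahedron and icosahedron.*

The closest earlier result is due to Fejes Tóth (1999), who bounded the total area of caps none of which contains the center of another. That is our problem under the additional constraint $z_j=w_j$. See Kadlicskó and Lángi (2021) for planar relatives. Our proof needs only the weaker condition of Lemma 2.1. It averages this condition over the edges of an inscribed polyhedron, with the exterior dihedral angles of the associated ideal hyperbolic polyhedron (Rivin, 1996) as weights.

So $R_{\rm sm}$ does learn the largest margins for $k=12$. The next theorem shows that it fails for all large $k$.

**Theorem 3.4.** *There are absolute constants $c,C>0$ such that, for all large $k$,*

$$\frac{4\pi}{\sqrt3}-\frac Ck\le T(k,3)\le\frac{4\pi}{\sqrt3}-\frac ck.$$

*Moreover, every $W$ with $\Gamma(W)\ge T(k,3)-1/k$ satisfies*

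$$\gamma_{\min}(W)\le\frac{C\,\gamma^*(k,3)}{(\log k)^{1/2}},\qquad m_c(W)\le\frac{C\,\theta^*(k,3)}{(\log k)^{1/4}}.$$

By (2.3), this covers LM-Softmax when $s\ge k^2\log k$. The idea is that in dimension three the margin of a class scales like the area it occupies. The total margin therefore rewards a hexagonal pattern whatever its local size. To keep this pattern on a curved surface, an optimum must make it very fine somewhere.

### 3.3 High-Dimensional Case

**The worst class.** Let $\rho(k,d)\in[0,1]$ be the smallest value of $\gamma_{\min}(W)/\gamma^*(k,d)$ over optimal $W$. By the preceding theorems, $\rho(k,d)\to0$ as $k\to\infty$ when $d\le3$.

**Theorem 3.5.** *For all $d\ge2$ and $K\ge d+2$,*

$$\sum_{k=d+2}^K\frac{1-\rho(k,d)}k\le\log\frac{1+1/d}{\gamma^*(K,d)}\le\frac{2\log K}{d-1}+O_d(1).$$

*In particular $\limsup_k\rho(k,d)\ge\frac{d-3}{d-1}$, so $\rho(k,d)\to0$ if and only if $d\le3$.*

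**Almost every class.** Theorem 3.5 allows exceptional values of $k$. The next result allows a few exceptional classes instead, and it holds for approximate minimizers.

**Theorem 3.6.** *Fix $d\ge4$ and put $a=\frac{d-3}{d-1}$. Then $T(k,d)/k^a$ converges to a finite positive limit. If $\Gamma(W_k)=(1-o(1))T(k,d)$, then all but $o(k)$ classes satisfy*

$$\gamma_j(W_k)\ge\frac{d-3}{d-1}\,\gamma^*(k,d).$$

This covers LM-Softmax when $s/(k^{2/(d-1)}\log k)\to\infty$. No such statement holds for $d\le3$. There, the constructions for Theorems 3.2 and 3.4 achieve $(1-o(1))T(k,d)$ with only $O(\sqrt k)$ distinct prototypes.

## 4 Examples

**Ten classes in the plane.** For $k=10$, $d=2$ and the common scale $s=64$, Theorem 3.2 and (2.3) show that every minimizer of LM-Softmax has $\Gamma>2.87$. The regular decagon, which is the only maximizer of the class margin, has $\Gamma<1.91$. The failure therefore occurs at a practical scale.

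**Many classes in dimension 512.** The Kerdock configuration consists of $66{,}048$ unit vectors in $\mathbb R^{256}$ with pairwise inner products at most $1/16$ (Calderbank et al., 1997). Two orthogonal copies give $\gamma^*(132096,512)\ge15/16$. By Theorem 3.5, the mean of $\rho(k,512)$ over $514\le k\le132096$, with weights proportional to $1/k$, is at least $0.988$.

## 5 Conclusion

We compared the average sample margin with the minimal margin that it was meant to replace. Beyond $d+1$ classes the two can have different maximizers. As $k$ grows, the worst class loses almost all of its margin in dimensions two and three, whereas in high dimension the loss is small for most classes and for most $k$. These results concern global minimizers with free features, and they cover LM-Softmax only when $s$ is large in terms of $k$. It remains open whether $\liminf_k\rho(k,d)>0$ for $d\ge4$.

## References

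- J. Alcala, R. Andreeva, V. A. Kobzar, D. G. Mixon, S. Na, S. Sule, Y. Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.
- A. R. Calderbank, P. J. Cameron, W. M. Kantor, J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.* 75, 1997.
- P. Delsarte, J. M. Goethals, J. J. Seidel. Spherical codes and designs. *Geom. Dedicata* 6, 1977.
- J. Deng, J. Guo, N. Xue, S. Zafeiriou. ArcFace: additive angular margin loss for deep face recognition. *CVPR*, 2019.
- F. Eriksson. On the measure of solid angles. *Math. Mag.* 63, 1990.
- C. Fang, H. He, Q. Long, W. J. Su. Exploring deep neural networks via layer-peeled model: minority collapse in imbalanced training. *PNAS* 118, 2021.
- L. Fejes Tóth. Über eine Abschätzung des kürzesten Abstandes zweier Punkte eines auf einer Kugelfläche liegenden Punktsystems. *Jber. Deutsch. Math.-Verein.* 53, 1943.
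- L. Fejes Tóth. Minkowski circle packings on the sphere. *Discrete Comput. Geom.* 22, 1999.
- J. Jiang, J. Zhou, P. Wang, Q. Qu, D. Mixon, C. You, Z. Zhu. Generalized neural collapse for a large number of classes. *ICML*, 2024.
- M. Kadlicskó, Z. Lángi. On generalized Minkowski arrangements. arXiv:2102.03541, 2021.
- P. Koromilas, T. Giannakopoulos, M. A. Nicolaou, Y. Panagakis. Neural collapse by design: learning class prototypes on the hypersphere. arXiv:2605.20302, 2026.
- R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.* 2, 1955.
- I. Rivin. A characterization of ideal polyhedra in hyperbolic 3-space. *Ann. of Math.* 143, 1996.
- J. M. Steele, T. L. Snyder. Worst-case growth rates of some classical problems of combinatorial optimization. *SIAM J. Comput.* 18, 1989.
- F. Supnick. Extreme Hamiltonian lines. *Ann. of Math.* 66, 1957.
- F. Wang, X. Xiang, J. Cheng, A. L. Yuille. NormFace: $L_2$ hypersphere embedding for face verification. *ACM Multimedia*, 2017.
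- X. Zhou, X. Liu, D. Zhai, J. Jiang, X. Gao, X. Ji. Learning towards the largest margins. *ICLR*, 2022. arXiv:2206.11589.

# Appendix

## A Proofs

Auxiliary notation is local to each proof. The positive constants $c,C$ depend at most on $d$ and may change from line to line.

### A.1 Proof of Lemma 2.1

Let $p_j$ be the point of $\operatorname{conv}\{w_l:l\ne j\}$ nearest to $w_j$. For any unit $z$, we have $\gamma(z,j)\le(w_j-p_j)^{\rm T}z\le\|w_j-p_j\|$. Equality holds for $z_j=(w_j-p_j)/\|w_j-p_j\|$, or for $z_j=w_j$ if $p_j=w_j$. This proves (2.1). Moreover $w_j^{\rm T}z_j\ge0$, because $\|p_j\|\le1$.

Write $w_j=\cos a_j\,u_j+v_j$ and $z_j=\cos a_j\,u_j-v_j$, where $\|v_j\|=\sin a_j$. Then

$$\begin{aligned}\gamma_i+\gamma_j&\le(w_i-w_j)^{\rm T}(z_i-z_j)=\|\cos a_i\,u_i-\cos a_j\,u_j\|^2-\|v_i-v_j\|^2\\&\le\cos a_i\cos a_j\|u_i-u_j\|^2+(\cos a_i-\cos a_j)^2-(\sin a_i-\sin a_j)^2.\end{aligned}$$

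The last two terms sum to $-4\sin^2\frac{a_i-a_j}2\cos(a_i+a_j)\le0$. ∎

### A.2 Proof of Theorem 3.1

**(a)** Choose distinct $v_2,\dots,v_k\in\{\pm e_2,\dots,\pm e_d\}$. Set $w_1=z_1=e_1$, and for $j\ge2$ set $w_j=\sqrt{1-t^2}\,v_j-te_1$ and $z_j=v_j$. The margins sum to $1+t+(k-1)\sqrt{1-t^2}$. Maximizing over $t\in[0,1]$ gives the stated bound.

Next we use the Radon argument of Alcala et al. (2026). For any $W$, since $k\ge d+2$, some point $p$ lies in the convex hulls of two disjoint sets of prototypes. Hence $\gamma_j\le\|w_j-p\|$ for every $j$. If $p=\sum\lambda_jw_j$ is a convex combination, then $\sum\lambda_j\|w_j-p\|^2=1-\|p\|^2$. So $\gamma_{\min}\ge1$ forces $p=0$, which gives $\Gamma\le k<T$. Thus every optimal $W$ has $\gamma_{\min}<1$, and (2.2) gives $m_c<\pi/2$.

**(b)** The cross-polytope has $\Gamma=k=2d$. The cases $d=2,3$ are contained in Theorems 3.2 and 3.3, whose proofs do not use the present theorem. Let $d\ge4$ and suppose $\Gamma(W)\ge k$. We use a weighted form of the linear programming method of Delsarte et al. (1977).

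Define $f_j\in[-\frac12,\frac12]$ by $1+2f_j=k\gamma_j/\Gamma$. Then $\sum f_j=0$, and $V:=\sum f_j^2\le d/2$. Put $q_j=1+f_j$ and $G_{ij}=u_i^{\rm T}u_j$. Lemma 2.1 gives $G_{ij}+f_i+f_j\le0$ for $i\ne j$, so every term of

$$\Sigma=\sum_{i\ne j}q_iq_j(G_{ij}+1)(G_{ij}+f_i+f_j)$$

is nonpositive.

Let $M=\sum q_ju_ju_j^{\rm T}$, $\alpha=\sum q_ju_j$ and $\beta=\sum q_jf_ju_j$. The sum over all pairs, including $i=j$, equals

$$\|M\|_F^2+\|\alpha+\beta\|^2-\|\beta\|^2+2kV.$$

The diagonal terms contribute $2\sum(1+f_j)^2(1+2f_j)=2k+10V+4\sum f_j^3\le2k+12V$.

Since $\operatorname{tr}M=2d$, the largest eigenvalue of $M$ is $2+\lambda$ with $\lambda\ge0$. The matrix $M-2I$ is traceless, so $\|M\|_F^2\ge2k+\frac d{d-1}\lambda^2$. Also $\|\beta\|^2\le(2+\lambda)\sum q_jf_j^2\le\frac32(2+\lambda)V$. Minimizing over $\lambda$ and using $V\le d/2$, we obtain

$$\Sigma\ge\frac d{d-1}\lambda^2-\frac32\lambda V+(4d-15)V\ge V\Big(4d-15-\frac{9(d-1)}{32}\Big).$$

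The bracket is positive for $d\ge4$. Hence $V=\Sigma=0$, and $G_{ij}\in\{0,-1\}$ for $i\ne j$. The $u_j$ therefore form a cross-polytope, and all $\gamma_j=\Gamma/k\ge1$. For an orthogonal pair, Lemma 2.1 gives $2\le\gamma_i+\gamma_j\le2\cos a_i\cos a_j$. So $\Gamma=k$ and $w_j=u_j$ for all $j$. ∎

### A.3 Proof of Theorem 3.2

**Reduction.** Let the consecutive arcs between the prototypes be $2x_1,\dots,2x_k$, so that $\sum x_i=\pi$. Put $x'_i=\min(x_i,\pi/2)$. The prototype between arcs $i$ and $i+1$ is at distance $2\sin x_i'\sin x'_{i+1}$ from the segment joining its neighbors. This bounds its margin. It equals the margin when all $x_i\le\pi/2$, because the line through the neighbors separates the prototype from the rest.

We therefore maximize the cyclic sum $P=\sum\sin x_i\sin x_{i+1}$ over $x_i\ge0$, $\sum x_i\le\pi$. Write $s_i=\sin x_i$ and $c_i=\cos x_i$, and let $N_i$ be the sum of the two sines adjacent to $s_i$. At a maximizer there is a multiplier $\lambda\ge0$ with

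$$N_ic_i=\lambda\quad\text{if }x_i>0,\qquad N_i\le\lambda\quad\text{if }x_i=0.$$

If $\lambda=0$, then $P>0$ forces all $x_i>0$ and hence all $x_i=\pi/2$, which is impossible. So $\lambda>0$, $\sum x_i=\pi$, and all $x_i<\pi/2$. Thus $T=2\max P$, and the maximizers correspond.

For $k=4$, put $y=(x_1+x_3)/2$. Then $P=(s_1+s_3)(s_2+s_4)\le4\sin y\cos y\le2$, with equality only for the square.

For $k\ge5$, relabel a maximizer so that $x_1\ge\dots\ge x_k$. The cyclic order $\dots,x_5,x_3,x_1,x_2,x_4,\dots$ maximizes $P$ among all rearrangements (Supnick, 1957). Indeed, $2P$ is the integral over $\alpha,\beta>0$ of the number of adjacent ordered pairs with $s_i>\alpha$ and $s_j>\beta$. For level sets of sizes $1\le p\le q$, this number is at most $2p-2$ if $q=p<k$, at most $2p-1$ if $q=p+1<k$, and at most $2p$ otherwise. The stated order attains all these bounds. We may thus use it to determine the values $x_i$.

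**The case $k=5$.** Write $x_{1,5}=y\pm\delta$ and $x_{2,4}=y'\pm\delta'$. Put $t=\sin\delta$, $t'=\sin\delta'$, $b=\sin y\sin y'$ and $h=\sin(x_3/2)\in(0,\frac12]$. Then $\cos y\cos y'=b+h$, and

$$P=2s_3\sin y\cos\delta+2b\cos\delta\cos\delta'+2(b+h)tt'+\sin^2y'-t'^2.$$

This exceeds its value at $\delta=\delta'=0$ by at most

$$-(s_3\sin y+b)t^2+2(b+h)tt'-(1+b)t'^2.$$

The determinant of this form is $(1+b)s_3\sin y+b(1-2h)-h^2$. It is positive because $s_3>h$ and $\sin y\ge h$. So the form is negative definite, and maximality gives $x_1=x_5$.

**The case $k\ge6$.** Put $\varphi=(1+\sqrt5)/2$. Any four real numbers with sum $\pi$ can be written as $x_{1,2}=y\pm\delta$ and $x_{3,4}=\frac\pi2-y\pm\delta'$. Then

$$s_3s_1+s_1s_2+s_2s_4=\sin^2y-\sin^2\delta+\sin2y\cos(\delta-\delta')\le\sin^2y+|\sin2y|\le\varphi.\tag{A.1}$$

For sorted values in $[0,\pi/2)$, equality means $x_1=x_2$ and $x_3=x_4=\frac12\arctan2$. Hence $\max P\ge\varphi$. We show that every maximizer has $x_5=0$.

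*Suppose $x_5>0=x_6$.* Then $\lambda=s_3c_5<s_3$. From $\lambda=(s_2+s_3)c_1\ge2s_3c_1$ we get $x_1>60^\circ$. From $\lambda=(s_1+s_5)c_3$ we get $\tan x_3>s_1$, so $x_3>40^\circ$. Write $x_{2,3}=b\pm\eta$ and $x_{4,5}=y\pm\delta$. Then $b+y<60^\circ$ and $0\le\delta<y<20^\circ$.

The maximum of $P=(s_1+s_4)s_2+(s_1+s_5)s_3$ over real $\eta$ is $2\sqrt{H(\cos\delta)}$, where

$$H(t)=(s_1+t\sin y)^2\sin^2b+(1-t^2)\cos^2y\cos^2b.$$

We have $H'<0$ on $[\cos y,1]$ provided that $\tan^2b\,\tan y\,(\sec^2y+\tan y)<1$. This holds because $\tan b<\sqrt3$, $\tan b\tan y<\frac13$ and $\sec^2y+\tan y<\frac32$. So $P<2\sqrt{H(\cos y)}$. The right side corresponds to $x_5=0$, so it is at most $\varphi$ by (A.1). This is a contradiction.

*Suppose $x_6>0$.* Since $N_5\le s_3+s_6$ and $N_6\le s_4+s_5$,

$$(s_2+s_3)c_1+(s_1+s_4)c_2=2\lambda\le(s_3+s_6)c_5+(s_4+s_5)c_6.$$

Write $x_{1,5}=r\pm p$ and $x_{2,6}=r'\pm q$, and put $X=c_5-c_1$ and $Y=c_6-c_2$. The inequality becomes $2\cos(r+r')\sin(p+q)\le s_3X+s_4Y$. Since $2\cos(r+r')\ge2\sin\frac{x_3+x_4}2\ge s_3+s_4$, it follows that

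$$\sin p\,(\cos q-\sin r)+\sin q\,(\cos p-\sin r')\le\frac{s_3-s_4}{s_3+s_4}\cdot\frac{X-Y}2.\tag{A.2}$$

Both brackets on the left are positive, because $r+r'<\pi/2$. Put $\delta=(x_3-x_4)/2$, so that $p,q\ge\delta$.

If $\delta=0$, then (A.2) forces $p=q=0$. Hence $x_1=\dots=x_6\le\pi/6$, and $P\le s_1\sum s_i\le\pi/2<\varphi$, a contradiction.

Let $\delta>0$. We have $\cos p-\sin r=\sqrt{(1-s_1)(1-s_5)}$ and $\cos q-\sin r'=\sqrt{(1-s_2)(1-s_6)}$. So the left side of (A.2) is at least

$$2\sin\delta\sqrt{(1-s_1)(1-s_4)}\ge\sqrt2\,c_1\sin\delta\sqrt{1-s_4}.$$

On the other hand, $N_1c_1=N_2c_2$ gives

$$X-Y\le c_2-c_1\le\sin(x_1-x_2)=s_3c_1-s_4c_2\le(s_3-s_4)c_1\le2c_1\sin\delta.$$

So the right side of (A.2) is at most $(1-s_4)c_1\sin\delta$, again a contradiction.

Thus $x_5=0$, and equality holds in (A.1). Among the cyclic orders of these values, $P=\varphi$ requires the four nonzero arcs to be consecutive, with the two long ones in the middle. This is the stated configuration. ∎

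### A.4 Proof of Theorem 3.3

Consider a spherical triangle with linearly independent vertices $v_1,v_2,v_3$, angles $A_1,A_2,A_3$ and area $E\in(0,2\pi)$. Give the side $v_1v_2$ the weight $\phi_{12}=(A_1+A_2-A_3)/2$, and the other sides likewise. Define

$$F=\sum_{i<j}\phi_{ij}\|v_i-v_j\|^2,\qquad V=\sum_j\Big(A_j-\frac{E+\pi}3\Big)^2.$$

For the equilateral triangle of area $E$, the value of $F$ is

$$\Phi(E)=(E+\pi)\Big(2-\tfrac12\csc^2\frac{E+\pi}6\Big).$$

We have $\Phi(0)=0$ and $\Phi'(0)=2\pi/\sqrt3$. Also $\Phi''<0$ on $[0,2\pi]$, because $y\ge\sin y$ gives $(y\csc^2y)''\ge(2-4\cos y+4\cos^2y)/\sin^3y>0$.

**Lemma A.1.** *We have $F\le\Phi(E)$. If $E\le4$, then $F\le\Phi(E)-cEV$.*

*Proof.* Let $D=|\det(v_1,v_2,v_3)|$ and $\sigma=E/2$. Put $t_1=v_2^{\rm T}v_3$ and $g_1=1+t_1-t_2-t_3$, define $t_2,t_3,g_2,g_3$ cyclically, and put $g_0=1+t_1+t_2+t_3$.

Euler's area formula (see Eriksson, 1990) states that $\arg(g_0+\mathrm iD)=\sigma$. The spherical cosine law gives $\arg(t_1-t_2t_3+\mathrm iD)=A_1$. Using $D^2=1-\sum t_j^2+2t_1t_2t_3$, one checks that

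$$(g_0+\mathrm iD)(g_1+\mathrm iD)=2(1+t_1)(t_1-t_2t_3+\mathrm iD).$$

Hence the numbers $x_j=A_j-\sigma$ satisfy

$$x_j>0,\qquad x_1+x_2+x_3=\pi-\sigma,\qquad g_j=D\cot x_j,\qquad\phi_{12}=\tfrac\pi2-x_3.\tag{A.3}$$

Since $\|v_i-v_j\|^2=g_i+g_j$, we have $F=\sum A_jg_j$. Together with $g_0+g_1+g_2+g_3=4$, this gives

$$F=4\sigma+DN,\qquad N=\sum x_j\cot x_j-\sigma\cot\sigma,\qquad\frac4D=\cot\sigma+\sum\cot x_j.$$

Let bars denote the values for the equilateral triangle of the same area. We have $\cot x+\cot y\ge2\cot\frac{x+y}2$ when $x,y>0$ and $x+y<\pi$. Apply this to the largest $x_j$ and one other, and then use the convexity of $\cot$ on $(0,\pi/2)$. It follows that $D\le\bar D$.

The power series of $x\cot x$ shows that $(x\cot x)''\le-\frac23$ on $(0,\pi)$. Hence $N\le\bar N-V/3$. Moreover $\bar N\ge\pi/\sqrt3-1>V/9$, because $V\le2\pi^2/3$. So $\max(N,0)\le\bar N-V/9$, and

$$F\le\Phi(E)-\bar DV/9.$$

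Finally, the formula for $4/D$ gives $\bar D\ge cE$ when $E\le4$. ∎

**A triangulation.** Let $u_j$ be the midpoints of Lemma 2.1. Among all configurations on $\mathbb S^2$ with $\|u_i'-u_j'\|\ge\|u_i-u_j\|$ for all $i,j$, choose $U'$ with the largest sum of distances. It lies in no open hemisphere, since reflecting one point in the bounding plane would increase all its distances. So $\sum\lambda_ju_j'=0$ with $\lambda_j\ge0$ and, say, $\lambda_1>0$.

Perturb $u_2',\dots,u_k'$ so that they span $\mathbb R^3$, perturb the $\lambda_j$ so that all are positive, and replace $u_1'$ by the normalization of $-\sum_{j\ge2}\lambda_ju_j'$. The origin is now interior to the convex hull. After a further perturbation, we obtain points $v_1,\dots,v_k$ arbitrarily close to $U'$, with no four coplanar. The faces of their convex hull project to a triangulation of $\mathbb S^2$ with $2k-4$ triangles.

**Edge weights.** For an edge $e$, let $\theta_e$ be the sum of its weights $\phi$ in the two adjacent triangles. Since $\phi_{12}+\phi_{13}=A_1$, the $\theta_e$ sum to $2\pi$ at every vertex.

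We check that $\theta_e\ge0$. Let $v_1v_2v_3$ and $v_1v_2v_3'$ be adjacent faces, with determinants $D$ and $D'$. The point $p=(D'v_3+Dv_3')/(D+D')$ has the form $\alpha v_1+\beta v_2$. It lies in the polytope, so $\alpha+\beta\le1$. Since $g_3=1+v_1^{\rm T}v_2-v_3^{\rm T}(v_1+v_2)$,

$$\frac{D'g_3+Dg_3'}{D+D'}=(1+v_1^{\rm T}v_2)(1-\alpha-\beta)\ge0.$$

By (A.3), $\cot x_3+\cot x_3'\ge0$, which means $\theta_e=\pi-x_3-x_3'\ge0$.

**Summation.** As the $v_j$ tend to $U'$, Lemma 2.1 gives

$$\sum_\Delta F_\Delta=2\pi\Gamma(W)+\sum_{e=ij}\theta_e\big(\|v_i-v_j\|^2-\gamma_i-\gamma_j\big)\ge2\pi\Gamma(W)-o(1).\tag{A.4}$$

By Lemma A.1 and the concavity of $\Phi$, the left side is at most

$$(2k-4)\,\Phi\Big(\frac{2\pi}{k-2}\Big)=2\pi k\big(2-\tfrac12\csc^2\omega_k\big).$$

This proves the inequality.

**Equality.** Suppose equality holds, and pass to a subsequence with a fixed combinatorial triangulation. By strict concavity, all areas tend to $2\pi/(k-2)\le\pi$. By Lemma A.1, all angles tend to $2\omega_k$. Thus every $\theta_e$ tends to $2\omega_k>0$, and every squared edge length tends to $\ell^2=4-\csc^2\omega_k$.

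By (A.4), $\gamma_i+\gamma_j=\ell^2=\|u_i'-u_j'\|^2$ on every edge. Since the faces are triangles, all $\gamma_j=\ell^2/2$. Lemma 2.1 now forces $a_j=0$ for all $j$, and then $\|w_i-w_j\|\ge\ell$ for all $i\neq j$. By the equality case of Fejes Tóth (1943), $W$ is one of the three polyhedra. Conversely, these attain the bound by (2.2). ∎

### A.5 Proof of Theorem 3.4

The upper bound on $T$ follows from Theorem 3.3 and $\Phi(E)\le\frac{2\pi}{\sqrt3}E-cE^2$.

**Lower bound.** Let $\Lambda=\mathbb Z+e^{\mathrm i\pi/3}\mathbb Z$. Let $f:\mathbb C/\Lambda\to\mathbb S^2$ be the Weierstrass function $\wp$ followed by inverse stereographic projection. This map is smooth and open, and $f(x)=f(y)$ if and only if $y=\pm x$. It satisfies $\|df_x\xi\|=\lambda(x)|\xi|$, where $\lambda^2$ is smooth, $|\nabla\lambda^2|\le C\lambda$, $\lambda(0)=0$ and $\int\lambda^2=8\pi$.

Put $h=1/\lfloor\sqrt k\rfloor$. Place one prototype at each point of $f(h\Lambda)$, and place all remaining prototypes at $f(0)$. We claim that for $x\in h\Lambda$, the prototype $w=f(x)$ has margin at least $\frac12h^2\lambda(x)^2-Ch^4$. Margins are nonnegative, so we may assume $\lambda=\lambda(x)\ge C_0h$, where $C_0$ is a large constant.

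Taylor's formula gives

$$\|f(x+\xi)-w\|^2=|\xi|^2\big(\lambda^2+\tfrac12\nabla\lambda^2\cdot\xi\big)+O(|\xi|^4).$$

Choose $v\perp w$ such that $v^{\rm T}df_x\xi=\frac14h^2\,\nabla\lambda^2\cdot\xi$ for all $\xi$. Then $\|v\|\le Ch^2$. For any other prototype $w'$,

$$(w-w')^{\rm T}(w+v)=\tfrac12\|w'-w\|^2-v^{\rm T}(w'-w).\tag{A.5}$$

If $w'=f(x+\xi)$ with $|\xi|=h$, the cubic terms cancel, and (A.5) equals $\frac12h^2\lambda^2+O(h^4)$.

On the circle $|\xi|=1.5h$ we have $\|f(x+\xi)-w\|>1.2h\lambda$. Since $f$ is open, the image of the enclosed disc contains every point of $\mathbb S^2$ within $1.2h\lambda$ of $w$. All preimages of prototypes lie in $h\Lambda$, and the disc contains only $x$ and its six lattice neighbors. So every remaining $w'$ has $\|w'-w\|\ge1.2h\lambda$, and (A.5) is at least $\frac12h^2\lambda^2$ when $C_0$ is large. The feature $(w+v)/\|w+v\|$ proves the claim.

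Each prototype has at most two preimages modulo $\Lambda$. By the midpoint rule,

$$\Gamma\ge\frac12\sum_{x\in h\Lambda/\Lambda}\Big(\frac12h^2\lambda(x)^2-Ch^4\Big)=\frac14\cdot\frac2{\sqrt3}\cdot8\pi-O(h^2)=\frac{4\pi}{\sqrt3}-O(1/k).$$

**The worst class.** Let $\Gamma(W)\ge T-1/k$. We may assume $g=\gamma_{\min}(W)>0$, and we put $\eta=kg$. Take the triangulation of Section A.4 so close to $U'$ that all distances are at least $\sqrt g$ and the error in (A.4) is at most $1/k$.

For a triangle, put $\delta=\max_j|A_j-\pi/3|\le\sqrt V+E/3$. Lemma A.1 gives $\frac{2\pi}{\sqrt3}E-F\ge c(E^2+E\delta^2)$. For $E>4$, this uses only that $\delta$ is bounded. Summing, and using (A.4) and the lower bound on $T$, we obtain

$$\sum_\Delta\big(E_\Delta^2+E_\Delta\delta_\Delta^2\big)\le C/k.\tag{A.6}$$

Call a triangle *good* if $\delta\le\pi/30$, and *bad* otherwise. The squared sides of a good triangle are comparable to its area, which is therefore at least $cg$. So (A.6) has three consequences:

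- Good triangles have diameter at most $Ck^{-1/4}$.
- We have $\sum_{\rm good}\delta^2\le C/\eta$.
- The bad triangles have total area at most $C/k$.

*Step 1: there are at most $C/\eta$ bad triangles.* The open cap circumscribed about a face contains no vertex. A good triangle is small and nearly equilateral. Hence a point of it at distance $t$ from its nearest corner is at distance at least $ct$ from the complement of this cap. The distance from that point to any vertex outside the triangle is thus at least $\max(ct,\sqrt g-t)\ge c\sqrt g$.

Take disjoint discs of radius $c\sqrt g$ about the vertices. Each disc meets only those good triangles that have its center as a corner. So the sectors of the disc spanned by the angles of bad triangles at its center are covered by bad triangles. The angles of a triangle sum to more than $\pi$. Therefore the bad area is at least $cg$ times the number of bad triangles, which proves Step 1.

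*Step 2: a logarithmic cutoff.* Let $\mathcal P$ be the set of vertices of bad triangles, so that $|\mathcal P|\le C/\eta$. Every other vertex $v$ has degree six, and hence

$$\sum_{\Delta\ni v}(A_{v,\Delta}-\pi/3)=0.\tag{A.7}$$

By Euler's formula, $\mathcal P$ is nonempty. Let $r(x)=\operatorname{dist}(x,\mathcal P)$. Let $\chi$ equal $0$ where $r\le k^{-1/5}$, equal $1$ where $r\ge k^{-1/10}$, and be affine in $\log r$ in between.

On a good triangle where $\chi$ is not constant, $r\ge k^{-1/5}/2$, and $r$ varies by a factor of at most two. Consequently

$$\sum_{\rm good}(\operatorname{osc}_\Delta\chi)^2\le\frac C{\log^2k}\int_{r\ge k^{-1/5}/2}r^{-2}\le\frac{C|\mathcal P|}{\log k}.$$

Multiply (A.7) by $\chi(v)$ and sum over $v\notin\mathcal P$. In each triangle, the three deviations $A_{v,\Delta}-\pi/3$ sum to $E_\Delta$. By the Cauchy–Schwarz inequality,

$$0\ge\sum_{\rm good}\Big(E_\Delta\min_\Delta\chi-3\delta_\Delta\operatorname{osc}_\Delta\chi\Big)\ge4\pi-\frac Ck-\frac{C}{\eta\,k^{1/5}}-\frac C{\eta\sqrt{\log k}}.$$

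Hence $\eta\le C/\sqrt{\log k}$. The theorem follows from $\gamma^*\ge c/k$, $\theta^*\ge c/\sqrt k$ and (2.2). ∎

### A.6 Proof of Theorem 3.5

Deleting a prototype does not decrease the other margins. Hence every optimal $W$ has $\gamma_{\min}(W)\ge T(k,d)-T(k-1,d)$.

Put $t_k=T(k,d)/k\ge\gamma^*(k,d)$ and $\rho_k=\rho(k,d)$. Then $\rho_kt_k\ge kt_k-(k-1)t_{k-1}$, so

$$\log\frac{t_{k-1}}{t_k}\ge\log\frac{k-\rho_k}{k-1}\ge\frac{1-\rho_k}{k-\rho_k}\ge\frac{1-\rho_k}k.$$

Sum over $k$, and use $t_{d+1}=1+1/d$ and $t_K\ge\gamma^*(K,d)\ge cK^{-2/(d-1)}$. ∎

### A.7 Proof of Theorem 3.6

Put $n=d-1\ge3$, so that $a=1-2/n$. We follow the subdivision method for worst-case growth rates (Steele and Snyder, 1989). It applies once we show that most of the total margin is determined locally.

**Large caps are negligible.** For a class with $\gamma_j>0$, put $b_j=w_j^{\rm T}z_j-\gamma_j$. The open cap $\{x:x^{\rm T}z_j>b_j\}$ contains $w_j$ and no other prototype. Its chordal radius $r_j$ satisfies $r_j^2=\|w_j-z_j\|^2+2\gamma_j$.

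For $t\in[\frac13,\frac23]$, $y=(1-t)w_j+tz_j$ and $l\ne j$,

$$(w_j-w_l)^{\rm T}y\ge\tfrac{1-t}2\|w_j-w_l\|^2+t\gamma_j\ge\tfrac23\sqrt{\gamma_j}\,\|w_j-w_l\|.$$

The same lower bound holds for $y/\|y\|$. So the spherical Voronoi cell of $w_j$ contains the $\frac23\sqrt{\gamma_j}$-neighborhood of an arc of length at least $\|w_j-z_j\|/3$. Comparing volumes gives

$$\sum_j r_j\gamma_j^{(n-1)/2}\le C.$$

Since $r_j\ge\sqrt{\gamma_j}$, Hölder's inequality gives $T\le Ck^a$. For fixed $r_0>0$, it also gives

$$\sum_{r_j\ge r_0}\gamma_j\le C(r_0)\,k^{1-2/(n-1)}=o(k^a).\tag{A.8}$$

**A Euclidean constant.** A *system of size $m$* consists of open balls $B(c_j,R_j)\subset\mathbb R^n$ and points $x_1,\dots,x_m$, such that $x_l$ lies in the $j$-th ball if and only if $l=j$. Its value is $\sum p_j$, where $p_j=(R_j^2-\|x_j-c_j\|^2)/2$. Let $\tau\in(0,\infty]$ be the supremum of $m^{-a}\sum p_j$ over all systems contained in the unit cube. By scaling, a system in a cube $Q$ has value at most $\tau m^a|Q|^{1-a}$.

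Let $\Psi:\mathbb R^n\to\mathbb S^n$ be inverse stereographic projection, and let $\lambda(x)=2/(1+\|x\|^2)$. Then $\|\Psi x-\Psi y\|^2=\lambda(x)\lambda(y)\|x-y\|^2$. If $\Psi$ maps $B(c,R)$ onto the cap $\{y:y^{\rm T}z>b\}$ with $\|z\|=1$, then

$$(\Psi x)^{\rm T}z-b=\kappa\,\lambda(x)\,\frac{R^2-\|x-c\|^2}2,\qquad\kappa=\frac{\sqrt{1-b^2}}R.\tag{A.9}$$

Indeed, the left side divided by $\lambda(x)$ is a quadratic polynomial that vanishes on $\partial B$, and $\kappa$ is found by comparing gradients there. The number $\kappa$ is the ratio of the diameters of $\Psi(\partial B)$ and $\partial B$. It therefore lies between the minimum and the maximum of $\lambda$ on $\partial B$.

Fix $\varepsilon>0$. Choose finitely many disjoint open cubes $Q_l$ whose images cover all but a fraction $\varepsilon$ of the sphere, with $\lambda_l\le\lambda\le(1+\varepsilon)\lambda_l$ on $Q_l$. Put $v_l=\lambda_l^n|Q_l|$ and $v=\sum v_l$. Then $v\le|\mathbb S^n|$, and $v\to|\mathbb S^n|$ as $\varepsilon\to0$.

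**Lower bound.** Take a system in the unit cube with size $m$ and value $tm^a$. Divide $Q_l$ into $K_l^n$ equal cubes, where $K_l=\lfloor(kv_l/(mv))^{1/n}\rfloor$, and place a scaled copy of the system in each. Map the points to the sphere, use the cap centers as features, and put the remaining prototypes at the pole of the projection. By (A.9),

$$T(k,d)\ge t\sum_l(mK_l^n)^av_l^{1-a}=(1-o(1))\,tk^av^{1-a}.$$

Hence $\liminf T/k^a\ge\tau|\mathbb S^n|^{1-a}$. In particular, $\tau<\infty$.

**Upper bound.** If $r_0$ is small, a uniformly random rotation moves any cap of radius less than $r_0$ into some $\Psi(Q_l)$ with probability at least $1-2\varepsilon$. The $m_l$ caps that land in $\Psi(Q_l)$ pull back to a system in $Q_l$. For a suitable rotation, (A.9) and Hölder's inequality give

$$(1-2\varepsilon)\sum_{r_j<r_0}\gamma_j\le(1+\varepsilon)^2\tau\sum_lm_l^av_l^{1-a}\le(1+\varepsilon)^2\tau k^a|\mathbb S^n|^{1-a}.$$

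Together with (A.8), this proves $T(k,d)/k^a\to\tau|\mathbb S^n|^{1-a}$.

**Almost every class.** Fix $\varepsilon\in(0,1)$, and delete the $m=\lceil\varepsilon k\rceil$ classes of $W_k$ with the smallest margins. The other margins do not decrease, so the deleted margins sum to at least

$$\Gamma(W_k)-T(k-m,d)=\big(1-(1-\varepsilon)^a-o(1)\big)\,T(k,d).$$

Since $1-(1-\varepsilon)^a>a\varepsilon$, the largest deleted margin exceeds $aT(k,d)/k\ge a\gamma^*(k,d)$ for all large $k$. Hence fewer than $m$ classes have margin below $a\gamma^*(k,d)$. As $\varepsilon$ was arbitrary, the theorem follows. ∎
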